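# When Does Thompson Sampling Commit? A Fourth-Root Iterated-Logarithm Threshold in Stochastic Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *stochastic rising rested bandit* (SRRB), an arm improves each time it is pulled. When the arms are consistent learners for one task, they share a limit and differ only in speed. We ask whether *Thompson sampling* (TS) then settles on one arm, and find a sharp threshold for Beta and Gaussian priors and any number of arms. Let $D(n)$ be an arm's cumulative shortfall from the common limit after $n$ pulls, $\lambda^2$ its limiting noise variance, and $1/(\gamma n)$ the sampling variance. The critical curve is

$$D(n)=\sqrt n\,\Big(\frac{96\lambda^2}{\gamma}\log\log n\Big)^{1/4}.$$

The share of pulls of an arm below this curve returns arbitrarily close to one infinitely often. If all arms are above it and have regular, comparable learning curves, one arm takes over permanently, and every arm does so with positive probability. The regret changes abruptly as well. Identical arms that approach their limit at rate $n^{-\alpha}$ give regret $\Theta(T^{1-\alpha})$ for $1/2\le\alpha<1$. For $\alpha<1/2$ they give polylogarithmic regret, whose leading constant we determine.

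## 1 Introduction

SRRBs [10, 13] describe options that get better with use. The standard example is online model selection, where pulling an arm trains a learner for one more step. Fiandri, Metelli and Trovò [7] proved the first regret bounds for TS in this model. Their bounds depend on an index $\sigma_{\boldsymbol\mu}(T)$: the number of pulls after which the running average of the best arm exceeds the $T$-pull average of every other arm.

Their Appendix A notes that the analysis does not cover a pair of arms with the same limit. In model selection this is a common case, because consistent learners approach the same performance. For learning curves $\mu_\infty-\beta_in^{-\alpha}$ with distinct $\beta_i$, the index is linear in $T$. TS then becomes a reinforced process, in which an arm looks better because it has been pulled more. We address three questions: (*i*) Does this feedback produce a permanent winner? (*ii*) Is the winner the best arm? (*iii*) What is the resulting regret?

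**Original Contributions.**

- In Section 3, we divide arms into *fast* and *slow* according to the critical curve above.
- In Section 5, we develop the tools. A neglected arm can recover only if its noise stays favourable over many scales, and we compute the exact cost of this event. We also construct a potential showing that competition among any number of slow arms is unstable.
- In Section 6.1, we prove that a fast arm is never abandoned and that slow arms lose to fast ones (Theorem 6.1). Among slow arms the winner is random (Theorem 6.2).
- In Section 6.2, we determine the regret for power-law curves (Theorem 6.3). We also show that polylogarithmic forced exploration can suffice when $\sigma_{\boldsymbol\mu}(T)$ is linear.

Proofs are in Appendix A, and the standard facts they use are in Appendix B.

## 2 Related Literature

**Rising Bandits.** Heidari et al. [10] introduced the deterministic model. Optimistic algorithms and lower bounds for the stochastic model appear in [13, 6], and power-law curves are studied in [3]. The closest work is [7]. With forced exploration of length $\overline\sigma\ge\sigma_{\boldsymbol\mu}(T)$, it bounds the pulls of a suboptimal arm by $O(\overline\sigma+\overline\Delta^{-2}\log T)$, where $\overline\Delta$ is a gap between running averages. For the power-law curves above, this bound is at least linear in $T$.

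**TS with Tied Arms.** Kalvit and Zeevi [11] showed that TS can split its pulls randomly between identical stationary arms. Han [9] proved that, under Gaussian TS, the shares of tied stationary arms converge to a non-degenerate law. Variance inflation stabilizes the split [8, 16]. In those models pulling an arm does not improve it, so the transition studied here does not arise.

**Reinforced Processes.** For urns with feedback, Rubin's theorem gives a summability criterion for monopoly [4]. The same criterion governs bandits with self-reinforcing users [17]. It requires selection probabilities proportional to individual weights, which TS does not have. The principle that noise drives a process away from unstable equilibria is classical [14].

## 3 Problem Formulation

There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns $\mu_i(n)+\xi_{i,n}$. The arm pulled in round $t$ is $I_t$, and $N_{i,t}$ counts the pulls of $i$ up to round $t$. The instance does not depend on the horizon. The next two assumptions hold throughout.

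**Assumption 3.1 (Common Limit).** Every $\mu_i$ is non-decreasing and converges to the same $\mu_\infty\in\mathbb R$.

**Assumption 3.2 (Noise).** The $\xi_{i,n}$ are independent, centred, and subgaussian with a common parameter. Moreover, $\operatorname{Var}\xi_{i,n}\to\lambda_i^2>0$.

**Deficits.** Let $\hat\mu_i(n)$ be the mean of the first $n$ rewards of arm $i$. Define

$$D_i(n)=\sum_{l\le n}(\mu_\infty-\mu_i(l)),\quad \varepsilon_i(n)=\frac{D_i(n)}n,\quad h_i(n)=\frac{D_i(n)}{\sqrt n},\quad Z_i(n)=\frac1{\sqrt n}\sum_{l\le n}\xi_{i,l}.$$

Thus $\sqrt n(\hat\mu_i(n)-\mu_\infty)=Z_i(n)-h_i(n)$. We write $L(n)=\max\{1,\log\log n\}$ and $u(n)=L(n)^{1/4}$.

**Definition 3.3.** Let $\gamma$ be the sampling precision of Section 4. Arm $i$ is

$$\textit{fast}\ \text{ if }\ \limsup_{n\to\infty}\frac{\gamma\,h_i(n)^4}{\lambda_i^2L(n)}<96,\qquad\qquad \textit{slow}\ \text{ if }\ \liminf_{n\to\infty}\frac{\gamma\,h_i(n)^4}{\lambda_i^2L(n)}>96.$$

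Arm $i$ *wins* if $N_{i,t}/t\to1$.

**Regret.** An optimal policy pulls a single arm [10], so the regret is

$$R(T)=\mathbb E\Big[\sum_iD_i(N_{i,T})\Big]-\min_iD_i(T).\tag{1}$$

**Regularity.** The last assumption is used only where stated.

**Assumption 3.4 (Regular Curves).** Every $\mu_i$ is concave, the $\varepsilon_i$ are positive, and the ratios $\varepsilon_i(n)/\varepsilon_k(n)$ are bounded. For some $a\in(0,1/4]$ and all large $n$, we have $\mu_\infty-\mu_i(n)\le(1-a)\varepsilon_i(n)$.

It holds for the curves $\mu_\infty-\beta_in^{-\alpha}$ with $\beta_i>0$ and $0<\alpha<1$. These arms are slow exactly when $\alpha<1/2$, and fast otherwise. It also holds for concave curves with $\mu_\infty-\mu_i(n)\sim\beta_iu(n)/\sqrt n$, where the transition is at $\beta_i^4=6\lambda_i^2/\gamma$.

## 4 Algorithms

We study the two algorithms of [7] without a sliding window. Each arm is first pulled $\Gamma$ times, where $\Gamma$ is fixed unless stated otherwise. Afterwards, every arm draws an independent sample in each round, and the arm with the largest sample is pulled. An arm with $n$ pulls and empirical mean $x$ draws as follows.

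- **Gaussian TS** draws from $\mathcal N(x,1/(\gamma n))$, for any $\gamma>0$ and $\Gamma\ge1$. We set $\nu(x)=1/\gamma$.
- **Beta TS** draws from $\mathrm{Beta}(nx+1,n(1-x)+1)$, for any $\Gamma\ge0$. Here rewards are Bernoulli and $\mu_\infty\in(0,1)$. We set $\nu(x)=x(1-x)$ and $\gamma=1/\nu(\mu_\infty)$.

All results hold for both algorithms.

Let $\mathcal F_t$ be the history of pulls and rewards, and let $p_{i,t}=\mathbb P(I_t=i\mid\mathcal F_{t-1})$. The *table* is the full array $(\xi_{i,n})$, and $\mathbb Q$ denotes probability conditional on it. The selection probabilities under $\mathbb Q$ are still $p_{i,t}$. Positive constants $c,C$ may depend on the instance and change between lines.

## 5 Challenges and New Technical Tools

The noise $Z_i(n)$ reaches order $\sqrt{\log\log n}$ infinitely often, so one might expect the threshold for $h_i$ to have that order. However, TS sees a favourable stretch of rewards only after it has pulled the arm often enough to get there.

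Informally, an arm with $m$ pulls that trails the leader by $z/\sqrt m$ is pulled at rate about $e^{-\gamma z^2/2}$. To collect $n$ pulls in about $n$ rounds, it needs

$$Z(m)\ge h-\sqrt{2\log(n/m)/\gamma}\qquad\text{at every scale }m\le n.$$

In the variable $x=\log(n/m)$, this profile has energy

$$\int_0^\infty\big(h-\sqrt{2x/\gamma}\big)_+^2\,dx=\frac{\gamma h^4}{12}.\tag{2}$$

The noise supplies energy up to $8\lambda^2\log\log n$. Equating the two gives the constant $96$.

The first two lemmas make the statement about the noise precise. They use classical Gaussian techniques; see [2] for large deviations of such quadratic functionals.

**Lemma 5.1 (Energy Bound).** For every arm $i$ and $A>0$, almost surely,

$$\limsup_{s\to\infty}\frac1{L(s)}\sum_{se^{-A\sqrt{L(s)}}\le m\le s}\frac{Z_i(m)^2}{m}\le8\lambda_i^2.$$

**Lemma 5.2 (Long Excursions).** Let $f$ be an arm, and let $b,g>0$ satisfy $gb^4<96\lambda_f^2$. Almost surely, infinitely many $n$ satisfy both of the following.

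1. $Z_f(m)\ge b\,u(n)-\sqrt{2\log(n/m)/g}$ for all $1\le m\le n$.
2. For all $m\in[n/u(n),\,n\log n]$, we have $Z_f(m)\ge-\sqrt{u(n)}$, and $|Z_i(m)|\le\sqrt{u(n)}$ for $i\ne f$.

The next lemma says that slow arms that have fallen behind stay behind. For a set $J$ of arms, call $t$ *$J$-calm* if $Z_j(m)\le\sqrt{u(t)}$ and $Z_\ell(m)\ge-\sqrt{u(t)}$ for all $j\in J$, $\ell\notin J$ and $m\in[t/u(t),\,t\log t]$.

**Lemma 5.3 (Trapping).** Let $J$ be a nonempty proper subset of the arms, consisting of slow arms. Suppose that for all $j\in J$ and $\ell\notin J$,

$$\varepsilon_\ell(n)/\varepsilon_j(m)\to0\quad\text{as }m\to\infty\text{ and }n/m\to\infty.\tag{3}$$

Then there is $\kappa>0$ such that, for almost every table and every sufficiently large $J$-calm $t$, on the event $\{\max_{j\in J}N_{j,t}\le\kappa t\}$,

$$\mathbb Q\big(N_{j,s}\le s/L(s)\ \text{ for all }j\in J,\ s\ge t\log t\ \big|\ \mathcal F_t\big)\ge1-C/t.$$

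When all arms are slow, we must also show that one of them gets ahead. Unequal arms have asymmetric equilibria, in which several empirical means rise at the same speed. We handle all of these at once by using a smoothed maximum of the speeds as a potential.

**Lemma 5.4 (Symmetry Breaking).** Suppose Assumption 3.4 holds and $H:=h_1(t)\to\infty$. Fix an integer $A\ge3$. Let $E_t$ be the event that at least two arms have more than $3t$ pulls at round $At$. For large $t$, there is $G_t\in\mathcal F_{At}$ such that

$$\mathbb P(G_t^c)\le Ce^{-cH^{2a}},\qquad\mathbb P(E_t\cap G_t\mid\mathcal F_t)\le CH^{-1/2}.$$

## 6 Allocation and Regret Analysis

### 6.1 The Commitment Threshold

The first theorem needs no concavity or other regularity.

**Theorem 6.1 (Fast Arms).** Let $f$ be a fast arm.

1. Almost surely, $\limsup_tN_{f,t}/t=1$.
2. If every arm is fast or slow, then almost surely $N_{j,t}/t\to0$ for every slow arm $j$.
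3. If $h_f$ is bounded, then for every $\delta>0$ there is $\kappa>0$ such that $\mathbb P(N_{f,T}\ge\kappa T)\ge1-\delta$ for all large $T$.

**Theorem 6.2 (Slow Arms).** Suppose Assumption 3.4 holds.

1. If $h_1(n)\to\infty$, then $\max_iN_{i,t}/t\to1$ in probability.
2. If all arms are slow, then almost surely some arm wins, and each arm wins with positive probability.

So, for regular curves away from the critical one, the number of fast arms decides the outcome. With two or more, no arm wins. With exactly one, that arm wins. With none, the winner is random, and it can be worse than every other arm at every pull count.

For identical regular arms there are three phases.

| Deficit | Behaviour of TS |
|---|---|
| $h$ bounded | Every arm has a share of constant order at a typical round. |
| $h\to\infty$, fast | One arm has almost all pulls at a typical round, but its identity changes infinitely often. |
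| slow | One arm wins. |

The threshold depends on an arm's own noise. Under Gaussian TS, a better arm with little noise can therefore be slow while a worse, noisier arm is fast. With these two arms, the worse one wins almost surely.

### 6.2 Explicit Regret for Power-Law Curves

**Theorem 6.3 (Regret).** Let $\mu_i(n)=\mu_\infty-\beta_in^{-\alpha}$, with $\beta_i>0$ and $0<\alpha<1$.

1. If $\alpha\ge1/2$, or if the $\beta_i$ are not all equal, then $R(T)=\Theta(T^{1-\alpha})$.
2. If $\alpha<1/2$ and all $\beta_i$ equal $\beta$, then
$$R(T)\sim\frac{(K-1)\beta}{1-\alpha}\,m_T^{1-\alpha},\qquad m_T=\Big(\frac{2(1-\alpha)^2\log T}{\gamma\beta^2}\Big)^{\frac1{1-2\alpha}}.$$
3. Suppose $\alpha<1/2$ and $\beta_1<\beta_i$ for all $i\ne1$. Take $\Gamma=\lceil C(\log T)^{1/(1-2\alpha)}\rceil$, with $C$ large enough for the instance. Then $R(T)=O\big((\log T)^{(1-\alpha)/(1-2\alpha)}\big)$.

For example, identical learners with $\alpha=1/2$ give regret of order $\sqrt T$, while slower ones with $\alpha=1/3$ give order $\log^2T$. Commitment helps here because it avoids training several copies of the same learner.

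For unequal slow learners, commitment is harmful. With any fixed $\Gamma$, TS has the same order of regret as always pulling the worst arm. Part 3 repairs this with polylogarithmic exploration, although $\sigma_{\boldsymbol\mu}(T)=\Theta(T)$.

## 7 Conclusions

We located the learning speed at which TS starts to abandon rising arms permanently, including its constant, and derived the consequences for regret. The iterated logarithm is an asymptotic effect; for power-law curves it amounts to a transition at exponent $1/2$. Our results leave open arms exactly on the critical curve, and instances in which all arms are slow but Assumption 3.4 fails.

## Appendix A. Proofs and Derivations

The labels (S1)–(S3), (N1), (N2) and (T1)–(T3) refer to Appendix B.

Suppose arms $j$ and $\ell$ currently have $m\le n$ pulls. Their scaled gap is

$$z:=\sqrt m\big(\hat\mu_\ell(n)-\hat\mu_j(m)\big)=h_j(m)\Big(1-\frac{\varepsilon_\ell(n)}{\varepsilon_j(m)}\Big)-Z_j(m)+\sqrt{\frac mn}\,Z_\ell(n).\tag{4}$$

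Arm $j$ is pulled only if its sample exceeds that of $\ell$. By (S1), its selection probability satisfies

$$p_j\le Ce^{-cz_+^2}.\tag{5}$$

If $m/n\to0$ and both empirical means tend to $\mu_\infty$, then (S2) gives

$$p_j\le e^{-(\gamma-o(1))z_+^2/2}+C/\sqrt m.\tag{6}$$

### A.1 Proofs of Section 5

**Proof of Lemma 5.1.** By (N2), $Z_i(m)=B(V_m)/\sqrt m+o(m^{-1/10})$. The error is square-summable against the weights $1/m$, so it can be ignored.

For $s\in[e^{k-1},e^k]$, the range of summation lies in $\mathcal I_k=[e^{k-1-A\sqrt{\log k}},e^k]$. Put $Q_k=\sum_{m\in\mathcal I_k}(B(V_m)/m)^2$, and fix $\Lambda>\lambda_i^2$.

For large $k$, the covariance matrix of $(B(V_m)/m)_{m\in\mathcal I_k}$ has entries in $[0,\Lambda/\max(m,m')]$. By (T1), its eigenvalues $e_r$ are at most $4\Lambda$. Their sum is $O(\sqrt{\log k})$. For fixed $0<\vartheta<1/(8\Lambda)$, it follows that

$$\mathbb Ee^{\vartheta Q_k}=\prod_r(1-2\vartheta e_r)^{-1/2}\le e^{C\sum_re_r}=k^{o(1)}.$$

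Hence $\mathbb P(Q_k\ge q\log k)\le k^{-\vartheta q+o(1)}$. For any $q>8\lambda_i^2$ we can choose $\Lambda$ and $\vartheta$ with $\vartheta q>1$. The Borel–Cantelli lemma concludes the proof. ∎

**Proof of Lemma 5.2.** *Property 1.* By scaling, assume $\lambda_f=1$. Choose $b_1>b$, $g_1>g$ and $\delta>0$ with $(1+\delta)g_1(b_1+\delta)^4<96$. Let $s_k=k^{1+\delta}$ and $u_k=(\log s_k)^{1/4}$. With $B$ from (N2), define for $0\le x\le\log^2k$

$$U_k(x)=e^{-(s_k-x)/2}B(e^{s_k-x}),\qquad\psi_k(x)=\Big((b_1+\delta)u_k-\sqrt{2(x+1)/g_1}\Big)_+.$$

The process $U_k$ is a stationary Ornstein–Uhlenbeck process. By (2), the norm in (T2) satisfies

$$\|\psi_k\|^2\le\frac{g_1(b_1+\delta)^4u_k^4}{48}+O(u_k^2).$$

By (N1), $\mathbb P(\sup|U_k|\le\delta u_k/2)\to1$. Therefore (T2) gives $\mathbb P(\sup|U_k-\psi_k|\le\delta u_k/2)\ge1/k$ for large $k$.

Define $\tilde U_k$ like $U_k$, with $B(\cdot)-B(e^{s_{k-1}})$ in place of $B$. Since $s_k-s_{k-1}\ge(k-1)^\delta\gg\log^2k$, the processes $\tilde U_k$ are independent for large $k$. For the same reason, $\sum_k\mathbb P(\sup|\tilde U_k-U_k|>1)<\infty$. The two Borel–Cantelli lemmas now give infinitely many $k$ with

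$$U_k(x)\ge\psi_k(x)-\delta u_k/2-2\ge b_1u_k-\sqrt{2x/g_1}\qquad(0\le x\le\log^2k).$$

For such a $k$, let $n$ be the largest integer with $V_n\le e^{s_k}$. Then $u(n)\sim u_k$.

If $\log(n/m)\le\frac12\log^2k$, put $x=s_k-\log V_m=\log(n/m)+o(1)$. By (N2), $Z_f(m)=(1+o(1))U_k(x)+o(1)$ uniformly in $m$. Property 1 follows for these $m$, because $b_1>b$ and $g_1>g$.

For smaller $m$, the required lower bound is at most $-c\log k$. The law of the iterated logarithm gives $Z_f(m)\ge-O(\sqrt{\log k})$, which is enough.

*Property 2.* The successive integers $n_1<n_2<\cdots$ with property 1 are stopping times for the rewards of $f$. At a large such $n$, property 1 gives $Z_f\ge0$ on $[n/u(n),n]$. Hence, for $m>n$, we have $Z_f(m)\ge m^{-1/2}\sum_{n<l\le m}\xi_{f,l}$.

Given $n_r=n$, these later rewards and the rewards of the other arms keep their original laws. By (N1), property 2 fails with conditional probability at most $CL(n)e^{-cu(n)}$, which tends to $0$. By Fatou's lemma, it holds for infinitely many $r$ almost surely. ∎

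**Proof of Lemma 5.3.** By (3), we can choose $\kappa<1/(3K)$ such that $\varepsilon_\ell(n)\le\varepsilon_j(m)/2$ whenever $j\in J$, $\ell\notin J$, $m$ is large and $n/m\ge1/(3K\kappa)$. Fix a table that satisfies Lemma 5.1 for all $A$, and the law of the iterated logarithm.

*Step 1: the lead grows.* By Azuma's inequality, the following holds except with probability $K\sum_{s\ge t}e^{-s/(2L(t)^4)}$. For all $j\in J$ and $s\ge t$, at most $2sL(t)^{-2}$ pulls of $j$ in rounds $(t,s]$ are made with selection probability at most $L(t)^{-2}$.

Suppose that $s\in[t,t\log t]$ and that $N_{j,s}\le3\kappa s$ for all $j\in J$. The most pulled arm $\ell$ has at least $s/K$ pulls, so $\ell\notin J$. If $j\in J$ has $m\ge\kappa t$ pulls, then (4) and calmness give

$$z\ge h_j(m)/2-2\sqrt{u(t)}\ge c\,u(t).$$

By (5), $p_{j,s+1}\le L(t)^{-2}$. Induction on $s$ therefore yields

$$N_{j,s}\le\kappa t+1+2sL(t)^{-2}\le3\kappa s\qquad(j\in J,\ t\le s\le t\log t).$$

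In particular, $N_{j,s}\le s/L(s)$ for $tL(t)^2\le s\le t\log t$.

*Step 2: few pulls are unlikely.* Fix $j\in J$ and let $m_r=N_{j,r-1}$. Call round $r$ *unlikely* if $m_r\ge t$ and $p_{j,r}\le m_r/(rL(r))$. Consider the martingale

$$M_s=\sum_{t<r\le s}\frac{\mathbf 1\{r\text{ unlikely}\}}{m_r}\big(\mathbf 1\{I_r=j\}-p_{j,r}\big).$$

Its second moment is at most $\sum_{m\ge t}m^{-2}$, because $j$ is pulled at most once at each count. By Doob's inequality, $\sup_s|M_s|\le1$ for all $j\in J$, except with probability $C/t$.

*Step 3: a recovery needs too much energy.* Work on the events of Steps 1 and 2. Suppose $s>t\log t$ is the first round at which some $j\in J$ has $N_{j,s}>s/L(s)$. Write $L=L(s)$ and $u=u(s)$. Choose $b$ with $\gamma b^4>96\lambda_j^2$ and $h_j(m)\ge b\,u(m)$ for large $m$. Put

$$A=\gamma b^2/2,\qquad\mathcal I=[se^{-A\sqrt L},\,s/L].$$

All error terms below are uniform as $t\to\infty$.

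For each integer $m\in\mathcal I$, pull number $m+1$ of arm $j$ occurs at a round $r\in(m,s]$, and $m\ge tL(t)^2$. By Step 2, the sum of $1/m$ over those $m$ whose round is unlikely is at most

$$2+\sum_{se^{-A\sqrt L}\le r\le s}\frac1{rL(r)}\le3.$$

Take any other $m\in\mathcal I$. By Step 1 and the minimality of $s$, the most pulled arm $\ell$ after round $r-1$ lies outside $J$, and its count $n$ satisfies $m/n\le2K/L$. Also $p_{j,r}\ge m/(sL)\gg m^{-1/2}$. So (6) gives

$$z\le\sqrt{2\log(s/m)/\gamma}+o(u).$$

The law of the iterated logarithm gives $\sqrt{m/n}\,|Z_\ell(n)|=O(1)$. Combining this with (3) and (4),

$$Z_j(m)\ge(b-o(1))u-\sqrt{2\log(s/m)/\gamma}.$$

Summing over $m$ and using (2),

$$\sum_{m\in\mathcal I}\frac{Z_j(m)^2}m\ge\int_{\log L}^{A\sqrt L}\Big((b-o(1))u-\sqrt{2x/\gamma}\Big)_+^2dx-O(u^2)=\Big(\frac{\gamma b^4}{12}-o(1)\Big)L.$$

Since $\gamma b^4/12>8\lambda_j^2$, this contradicts Lemma 5.1 for large $t$. ∎

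**Proof of Lemma 5.4.** Put

$$d_i(n):=\varepsilon_i(n)-\varepsilon_i(n+1)=\frac{\varepsilon_i(n)-(\mu_\infty-\mu_i(n+1))}{n+1}=\frac{\sum_{l\le n}l\,(\mu_i(l+1)-\mu_i(l))}{n(n+1)}.$$

The last expression is half of a weighted average of non-increasing increments, so $d_i$ is non-increasing. The middle expression gives $a\,\varepsilon_i(n)\le(n+1)d_i(n)\le\varepsilon_i(n)$ for large $n$. Consequently, for all arms $k,\ell$ and all $m\le n$,

$$c\,(m/n)\,\varepsilon_k(m)\le\varepsilon_\ell(n)\le C\,(m/n)^a\,\varepsilon_k(m).\tag{7}$$

Let $G_t$ be the event that $|Z_i(m)|\le H^a$ for all $i$ and all $t/H^2\le m\le N_{i,At}$. The bound on $\mathbb P(G_t^c)$ follows from (N1). From now on we condition on $\mathcal F_t$. Note that $H=o(\sqrt t)$.

*Step 1: arms with few pulls are negligible.* By (7), we can choose $\kappa_0\le1/(2K)$ such that $\varepsilon_\ell(n)\le\varepsilon_k(m)/2$ whenever $m\le2\kappa_0t$ and $n\ge t/K$. Let $\mathcal S=\{i:N_{i,t}\ge\kappa_0t\}$. Let $\zeta$ be the first $s\ge t$ at which one of the following holds:

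- $s=At$;
- some arm with $N_{i,s}\ge t/H^2$ has $|Z_i(N_{i,s})|>H^a$;
- some arm outside $\mathcal S$ has at least $2\kappa_0t$ pulls.

Before $\zeta$, an arm $k\notin\mathcal S$ with $m\ge t/H^2$ pulls has $h_k(m)\ge cH(m/t)^{1/2-a}\ge cH^{2a}$, by (7). Comparing it with the most pulled arm in (4) and (5) gives $p_k\le H^{-2}$. Writing $e_s=\sum_{k\notin\mathcal S}p_{k,s+1}$, we obtain

$$\mathbb E\sum_{t\le s<\zeta}e_s\le Ct/H^2.\tag{8}$$

The left side is the expected number of pulls outside $\mathcal S$ in rounds $(t,\zeta]$. By Markov's inequality, the third cause of stopping has probability $O(H^{-2})$.

*Step 2: dynamics within $\mathcal S$.* For $i\in\mathcal S$ with current count $n_i$, set

$$x_i=\sqrt t\,\hat\mu_i(n_i),\qquad\omega_i^2=\frac{t\,\nu(\hat\mu_i(n_i))}{n_i},\qquad r_i=\frac{t^{3/2}d_i(n_i)}H.$$

Up to $\zeta$, both $r_i$ and $\omega_i$ stay in a fixed compact subset of $(0,\infty)$. Their total variation is $O(1)$, because $r_i$ is monotone and $\omega_i$ changes by $O(1/t)$ per round.

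Take independent variables $\mathcal N(x_i,\omega_i^2)$, $i\in\mathcal S$, with densities $\varphi_i$ and distribution functions $\Phi_i$. Let $P_i(x,\omega)$ be the probability that the $i$-th is largest. Replacing the sampling laws one at a time and using (S2) gives $|p_{i,s+1}-P_i|\le e_s+C/\sqrt t$.

The functions $P_i$ have bounded first and second derivatives. For $k\ne i$,

$$\frac{\partial P_i}{\partial x_k}=-w_{ik},\qquad\frac{\partial P_i}{\partial x_i}=\sum_{k\ne i}w_{ik},\qquad w_{ik}=w_{ki}:=\int\varphi_i\varphi_k\prod_{l\ne i,k}\Phi_l.$$

A pull of $k\in\mathcal S$ changes $x_k$ by

$$\Delta=\frac{Hr_k}t+\frac{\sqrt t}{n_k+1}\,\xi_{k,n_k+1}+O(H^a/t).\tag{9}$$

Thus $\mathbb E\Delta^2=O(1/t)$. By Assumption 3.2 and the Paley–Zygmund inequality, $c/\sqrt t\le|\Delta|\le C/\sqrt t$ with probability at least $c$. We call $v_i=r_iP_i$ the *speed* of arm $i$.

Fix a constant $M\ge4$ so large that $v_\ell-v_k\ge c$ for all $k\ne\ell$ whenever $x_\ell$ exceeds all other coordinates by at least $M/2$. Let $\rho$ be the first $s\ge t$ at which one coordinate exceeds all the others by at least $M$. If $|\mathcal S|=1$, then $\rho=t$.

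*Step 3: a lead appears quickly.* Let $\eta=H^{-1/2}$, and define

$$F=\eta\log\sum_{i\in\mathcal S}\frac{e^{v_i/\eta}}{r_i},\qquad\pi_i=\frac{e^{v_i/\eta}/r_i}{\sum_{k\in\mathcal S}e^{v_k/\eta}/r_k}.$$

Then $|F|\le C$. In each round, update $x$ first and $(r,\omega)$ second. The function $F$ is Lipschitz in $(r,\omega)$, uniformly in $x$ and $\eta\le1$. So the second updates contribute $O(1)$ in total.

If the first update changes $v$ by $\delta v$, it changes $F$ by

$$\eta\log\sum_i\pi_ie^{\delta v_i/\eta}=\sum_i\pi_i\,\delta v_i+\mathcal R.$$

Jensen's inequality gives $\mathcal R\ge0$. If $\|\delta v\|_\infty\le\eta$, a second-order expansion gives $\mathcal R\ge c\,\pi_i\pi_k(\delta v_i-\delta v_k)^2/\eta$ for all $i,k$.

By Step 2, the linear term has conditional mean

$$\frac Ht\sum_{i<k}w_{ik}(r_i\pi_i-r_k\pi_k)(v_i-v_k)+O\Big(\frac{H^a+He_s}t\Big).\tag{10}$$

Every summand is nonnegative, because $r_i\pi_i$ is proportional to $e^{v_i/\eta}$.

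Now let $s<\rho\wedge\zeta$, and let $i$ have the largest speed. Then $\pi_i\ge c$ and $P_i\ge c$, so $x_i\ge\max_lx_l-C$. Since $s<\rho$, some $k\ne i$ has $x_k\ge\max_lx_l-M$. Restricting the integral for $w_{ik}$ to $[\max_lx_l,\max_lx_l+1]$ gives $w_{ik}\ge c$. There are two cases.

- If $v_i-v_k\ge\eta$, this pair contributes at least $cH\eta/t=c\sqrt H/t$ to (10).
- Otherwise, $\pi_k\ge c$. With probability at least $c\,p_{i,s+1}$, arm $i$ is pulled and $|\Delta|$ is of order $t^{-1/2}$. Then $|\delta v_i-\delta v_k|\ge c/\sqrt t$ and $\|\delta v\|_\infty\le\eta$, so $\mathcal R\ge c\sqrt H/t$.

Since $a\le1/4$, in both cases the first update has drift at least $(c\sqrt H-CHe_s)/t$. Optional stopping, (8) and $|F|\le C$ give $\mathbb E[\rho\wedge\zeta-t]\le Ct/\sqrt H$. Hence $\mathbb P(\rho\wedge\zeta>2t)\le CH^{-1/2}$.

*Step 4: the lead persists.* Suppose $\rho<\zeta$. Let $\ell$ be the leader at $\rho$, and put $Y_k=x_\ell-x_k$ for $k\in\mathcal S\setminus\{\ell\}$. Stop at $\zeta$ or when some $Y_k<M/2$. Until then, by (9), each $Y_k$ has drift at least $(2c_0H-CHe_s)/t$ for a constant $c_0>0$, and conditional variance $O(1/t)$.

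By (8), $C(H/t)\sum_se_s\le1$ except with probability $O(1/H)$. By (T3), the martingale part of $Y_k$ stays above $-1-c_0H(s-\rho)/t$ except with probability $O(1/H)$. On these events,

$$Y_k(s)\ge M-2+c_0H(s-\rho)/t.\tag{11}$$

In particular, no $Y_k$ falls below $M/2$, and (11) holds up to $\zeta$.

By (S1), $p_{k,s+1}\le Ce^{-cY_k(s)^2}$ when (11) holds. So the expected number of pulls of $k$ made from such states is $O(t/H)$. This number exceeds $t$ with probability $O(1/H)$.

To conclude, exclude the exceptional events above, whose total probability is $O(H^{-1/2})$. On $G_t$ we then have $\zeta=At$ and $\rho\le2t$. Every arm other than $\ell$ has at most $3t$ pulls at round $At$. ∎

### A.2 Proofs of Section 6

**Counting rounds.** We use a device of Agrawal and Goyal [1]. Fix an arm $f$ and a level $y$. Consider a round after the forced exploration in which another arm is pulled. Call it *high* if that arm's sample exceeds $y$, and *low* otherwise.

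Given the table, let $q_m$ be the probability that the sample of $f$ exceeds $y$ when $f$ has $m$ pulls. If all other samples are at most $y$ with probability $w$, then the round is low with probability at most $(1-q_m)w$, and $f$ is pulled with probability at least $q_mw$. Hence

$$\mathbb E_{\mathbb Q}[\text{number of low rounds while }f\text{ has }m\text{ pulls}]\le1/q_m-1.\tag{12}$$

The term $m=0$ occurs only for Beta TS and is bounded in all uses below.

Put $z_m=\sqrt m(y-\hat\mu_f(m))$. Let $f$ be fast and $g'>\gamma$. There is an almost surely finite $C_*$, depending on the table, such that

$$1/q_m\le C_*e^{g'(z_m)_+^2/2}\tag{13}$$

for all $n$ above a deterministic constant, all $y\le\mu_\infty+u(n)/\sqrt n$, and all $1\le m\le n$.

Indeed, fastness and the law of the iterated logarithm give $z_m\le O(\sqrt{L(m)})$, uniformly in $n$ and $y$. The Gaussian tail in (S2) is then at least $(\log m)^{-O(1)}$, which dominates the error $C/\sqrt m$. This proves (13) for large $m$. The finitely many remaining $q_m$ are bounded below.

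**Proof of Theorem 6.1.** *Part 1.* Choose $b_0>0$, $\delta\in(0,1)$ and $g>g'>\gamma$ such that $h_f(m)\le b_0u(m)$ for large $m$ and $g(b_0+2\delta)^4<96\lambda_f^2$. Fix the table, and let $n\to\infty$ along the integers given by Lemma 5.2 with $b=b_0+2\delta$. Write $u=u(n)$, take $y=\mu_\infty+\delta u/\sqrt n$, and consider the first $n$ rounds.

Pulls made at counts below $n/\sqrt u$ number $o(n)$. At any larger count $m$, an arm $i\ne f$ satisfies

$$\sqrt m(y-\hat\mu_i(m))\ge\delta u^{3/4}-\sqrt u\to\infty.$$

By (S1), the expected number of high rounds is $o(n)$.

For the low rounds, Lemma 5.2 gives $z_m\le\sqrt{2\log(n/m)/g}-\delta u$ for all $m\le n$. So $q_m\to1$ uniformly over $m\ge n/u$, by (S1). By (12) and (13), the expected number of low rounds is at most

$$o(n)+C_*\sum_{m<n/u}(n/m)^{g'/g}=o(n).$$

Thus $N_{f,n}/n\to1$ in $\mathbb Q$-probability along this sequence, and almost surely along a subsequence.

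*Part 2.* Let $J$ be the set of slow arms, assumed nonempty. For a slow $j$ and a fast $\ell$, we have $\varepsilon_\ell(n)/\varepsilon_j(m)\le C\sqrt{m/n}\,u(n)/u(m)$ for large $m\le n$. So (3) holds.

The integers $n$ used in Part 1 are $J$-calm, and $\mathbb Q(\max_{j\in J}N_{j,n}\le\kappa n)\to1$ along them. Lemma 5.3 shows that the claim holds with $\mathbb Q$-probability one.

*Part 3.* Take $n=\lceil\kappa T\rceil$ and $y=\mu_\infty+1/\sqrt n$. Apply (N1) on the blocks $[ne^{-k-1},ne^{-k}]$. There is a constant $C_1$, independent of $n$, such that with probability at least $1-\delta/3$,

$$C_*\le C_1\quad\text{and}\quad z_m\le C_1(1+\log(n/m))^{1/4}\ \text{ for all }m\le n.$$

On such tables, (13) gives $1/q_m\le C\sqrt{n/m}$. The expected number of low rounds before the $n$-th pull of $f$ is therefore at most $Cn$, with $C$ independent of $\kappa$.

Pulls at counts below $\sqrt\kappa T$ number at most $K(\sqrt\kappa T+1)$. For small $\kappa$, (N1) shows that with probability at least $1-\delta/3$,

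$$\sqrt m(y-\hat\mu_i(m))\ge\kappa^{-1/4}/4\quad\text{for all }i\text{ and all }m\in[\sqrt\kappa T,T].$$

By (S1) and Markov's inequality, for small $\kappa$ the following holds with probability at least $1-\delta$. At most $T/2$ of the first $T$ rounds are high, or low and before the $n$-th pull of $f$. If $N_{f,T}<n$, this would give $T\le K\Gamma+n+T/2$, which is false for large $T$. ∎

**Proof of Theorem 6.2.** Lemma 5.4 gives $\mathbb P(E_t)\to0$ for every $A$. Taking $t=\lceil T/A\rceil$, with probability tending to one all arms but one have at most $3\lceil T/A\rceil$ pulls at round $T$. Since $A$ is arbitrary, Part 1 follows.

For Part 2, (7) implies (3) for each set $J$ consisting of all arms but one. Let $\kappa$ be the smallest of the resulting constants in Lemma 5.3. By Part 1 and (N1), with probability tending to one, all arms but one have at most $\kappa t$ pulls at round $t$, and $t$ is $J$-calm for every such $J$. Lemma 5.3 then shows that some arm wins with probability $1-o(1)$ as $t\to\infty$, hence almost surely.

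Now fix an arm $\ell$, and let $J$ contain the others. By Fatou's lemma, almost every table has arbitrarily large $J$-calm times $t$. With positive $\mathbb Q$-probability, $\ell$ is pulled in every round from $K\Gamma+1$ to $t$. In that case $N_{j,t}=\Gamma\le\kappa t$ for all $j\in J$. Lemma 5.3 gives $\mathbb Q(\ell\text{ wins})>0$. ∎

**Proof of Theorem 6.3.** Here $D_i(n)\sim\beta_in^{1-\alpha}/(1-\alpha)$.

*Part 1.* The upper bound follows from (1). Let $D_*=\min_iD_i$. By subadditivity,

$$\sum_iD_i(N_{i,T})\ge\sum_iD_*(N_{i,T})\ge D_*(T).$$

If $\alpha\ge1/2$, all $h_i$ are bounded. By Theorem 6.1, two arms have at least $\kappa T$ pulls with probability at least $1/2$. The second inequality then has slack $cT^{1-\alpha}$.

If $\alpha<1/2$ and the $\beta_i$ differ, then by Theorem 6.2 an arm with non-minimal $\beta_i$ wins with positive probability. On that event the first inequality eventually has slack $cT^{1-\alpha}$.

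*Part 2.* We drop the arm index from $D$, $h$ and $\varepsilon$, and let $\ell$ be the winner. Note that $\gamma h(m_T)^2/2\sim\log T$. We first show that

$$\mathbb E[T-N_{\ell,T}]=O(m_T).\tag{14}$$

Take $\kappa$ as in the proof of Lemma 5.3. Let $\tau$ be the least $t$ such that:

- $|Z_i(m)|\le h(m)/8$ for all $i$ and all $m\ge\kappa t$;
- $N_{j,s}\le3\kappa s$ for all $j\ne\ell$ and all $s\ge t$.

Take $A\ge3/\kappa$ and apply Lemma 5.4 successively at $t,At,\dots,A^{k-1}t$. Since $h$ grows polynomially, a large fixed $k$ ensures the following with probability $1-O(t^{-2})$. At some $t'\in\{At,\dots,A^kt\}$, all arms but one have at most $\kappa t'$ pulls.

The first condition in the definition of $\tau$ holds at $t$ with probability $1-O(t^{-2})$. So do the Azuma events of Step 1 of Lemma 5.3, at all these $t'$. On these events, (4) gives $z\ge h(m)/4$ in that step, so its induction continues for all $s\ge t'$. Therefore $\mathbb P(\tau>A^kt)=O(t^{-2})$, and $\mathbb E\tau<\infty$.

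A pull of $j\ne\ell$ at a count $m\ge\max\{\tau,Cm_T\}$ has $z\ge h(m)/4$. By (5), its selection probability is at most $1/T$ when $C$ is large. In expectation, at most $K$ of the first $T$ pulls are made with such a small probability. This proves (14).

Next we show that $N_{j,T}/m_T\to1$ in probability for the arms $j\ne\ell$. Fix $\delta\in(0,1)$.

For the lower bound, use the counting argument for an arbitrary arm $f$ with $y=\mu_\infty+T^{-1/5}$. Splitting at count $\sqrt T$ and using (S1) and the law of the iterated logarithm shows that there are $o(T)$ high rounds in $\mathbb Q$-expectation. By (S3), $1/q_m\le T^{1-c}$ for all $m\le(1-\delta)m_T$ and large $T$. By (12), these counts contribute $o(T)$ low rounds. So every arm receives at least $(1-\delta)m_T$ pulls with probability tending to one.

For the upper bound, let $m=\lceil(1+\delta)m_T\rceil$. Apply (14) at horizon $\lceil m_T^2\rceil$. With probability tending to one, every $j\ne\ell$ has fewer than $m$ pulls at that round, and $\ell$ has at least $m_T^2/2$.

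Take $y=\mu_\infty-\delta'\varepsilon(m)$ with $\delta'$ small, and let $T$ be large given the table. By (S3), an arm with $m$ pulls draws a sample above $y$ with probability at most $T^{-1-c}$. By (S1), an arm with at least $m_T^2/2$ pulls draws a sample below $y$ with probability at most $T^{-2}$. So the probability that some $j\ne\ell$ receives pull number $m+1$ by round $T$ tends to zero.

By (14), the variables $\mathbf 1\{j\ne\ell\}(N_{j,T}/m_T)^{1-\alpha}$ are uniformly integrable. Hence

$$\mathbb E\sum_{j\ne\ell}D(N_{j,T})\sim\frac{(K-1)\beta}{1-\alpha}m_T^{1-\alpha}.$$

Finally, $0\le D(T)-D(N_{\ell,T})\le\varepsilon(T)(T-N_{\ell,T})$, and the right side has expectation $o(1)$. The claim follows from (1).

*Part 3.* Fix a small $\delta>0$. For large $C$, with probability $1-O(1/T)$, every $\hat\mu_i(m)$ with $\Gamma\le m\le T$ is within $\delta\Gamma^{-\alpha}$ of its mean.

Work on this event. As long as only arm 1 has been pulled since the forced exploration, it leads every other arm by at least $c\Gamma^{-\alpha}$. By (5), each other arm then has selection probability at most $T^{-2}$. So, with probability $1-O(1/T)$, no other arm is pulled again. By (1), $R(T)\le\sum_{i\ne1}D_i(\Gamma)+O(1)$. ∎

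## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Samples).** Let $\theta$ be the sample of an arm with $n\ge1$ pulls and empirical mean $x$.

- **(S1)** For $z\ge0$, $\mathbb P(|\theta-x|\ge z/\sqrt n)\le Ce^{-cz^2}$.
- **(S2)** For $x$ near $\mu_\infty$, the distribution functions of $\theta$ and $\mathcal N(x,\nu(x)/n)$ differ by at most $C/\sqrt n$.
- **(S3)** If $n\to\infty$, $x\to\mu_\infty$ and $0\le z=o(\sqrt n)$, then $-\log\mathbb P(\theta>x+z/\sqrt n)=(\gamma/2+o(1))z^2+O(\log n)$.

*Proof.* The Gaussian case is immediate. In the Beta case, $\mathbb P(\theta>y)=\mathbb P(\mathrm{Bin}(n+1,y)\le nx)$ [1]. Hoeffding's inequality gives (S1).

For $y=x+z/\sqrt n$ with $|z|\le n^{1/4}$, the Berry–Esseen theorem shows that this probability equals

$$\Phi\Big(-\frac z{\sqrt{\nu(x)}}+O\Big(\frac{1+z^2}{\sqrt n}\Big)\Big)+O(n^{-1/2})=\Phi\Big(-\frac z{\sqrt{\nu(x)}}\Big)+O(n^{-1/2}).$$

Larger $|z|$ are covered by (S1), which proves (S2).

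For $y\ge x$, the binomial probability lies between $e^{-(n+1)\mathrm{kl}}/(n+2)$ and $e^{-(n+1)\mathrm{kl}}$, where $\mathrm{kl}$ is the Bernoulli divergence $\mathrm{kl}(nx/(n+1),y)$. Expanding it to second order gives (S3). ∎

**Lemma B.2 (Noise).**

- **(N1)** For $1\le n_1\le n_2$ and $z\ge0$,
$$\mathbb P\Big(\max_{n_1\le m\le n_2}|Z_i(m)|\ge z\Big)\le C\Big(1+\log\frac{n_2}{n_1}\Big)e^{-cz^2}.$$
The same bound holds if some summands are replaced by zero, and for $B(v)/\sqrt v$ with $B$ a Brownian motion.
- **(N2)** Let $V_n=\sum_{l\le n}\operatorname{Var}\xi_{i,l}\sim\lambda_i^2n$. On a suitable probability space, there is a Brownian motion $B$ with $\sum_{l\le n}\xi_{i,l}=B(V_n)+o(n^{2/5})$ almost surely. In particular, $|Z_i(n)|=O(\sqrt{L(n)})$ almost surely.

(N1) is the exponential maximal inequality applied on dyadic blocks. (N2) is Theorem 4.4 of Strassen [15] with $f(t)=\sqrt t$; its summability condition holds by subgaussianity.

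**Lemma B.3 (Classical Inequalities).**

- **(T1)** *Hardy.* The matrix $(1/\max(m,m'))_{m,m'\ge1}$ has operator norm $4$ on $\ell^2$.
- **(T2)** *Gaussian shift inequality* [12]. Let $U$ be the centred Gaussian process on $[0,S]$ with covariance $e^{-|x-x'|/2}$. For absolutely continuous $\psi$, let $\|\psi\|^2=\psi(0)^2+\int_0^S(\psi'+\psi/2)^2$. Then, for $r>0$,
$$\mathbb P(\sup|U-\psi|\le r)\ge e^{-\|\psi\|^2/2}\,\mathbb P(\sup|U|\le r).$$
- **(T3)** *Dubins–Savage* [5]. Let $M$ be a square-integrable martingale started at $0$, with predictable quadratic variation $\langle M\rangle$. For $b>0$,
$$\mathbb P(\exists s:\ M_s\ge1+b\langle M\rangle_s)\le\frac1{1+b}.$$
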